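# Resolving Mixtures of Many Gaussians with Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a draw from the mixture
$$\sum_{i=1}^k w_i\,\mathcal N(\mu_i,1),\qquad |\mu_i|\le M,$$
is recorded only when it falls in a fixed interval. Existing guarantees treat $k$ and $M$ as constants. We let both grow with the sample size and show that the minimax Wasserstein risk for the weights and means has three phases. In particular, the sample complexity of reaching constant accuracy is $\exp\big((1+o(1))(M^2+\min\{4k,M^2\}\log M)\big)$. When there are many components, we find the risk with its exact constant, both globally and location by location. The local resolution follows an explicit profile, which is a semicircle when the means are unbounded. For constant $M$, censoring asymptotically doubles the risk, whatever the length of the interval. All upper bounds are attained in polynomial time.

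## 1 Introduction

A measuring device has a limited range, and a value beyond that range is reported only as missing. Such data are called censored. Often the population being measured also consists of several groups. In flow cytometry, for example, many types of cells pass through one detector, and some types lie mostly outside its range [12]. A natural model is then a mixture of Gaussians seen through a window.

Since the density of the mixture is analytic, any window determines all of it. Tai and Aragam [17] made this quantitative. They showed that $k$ components with means in $[-M,M]$ can be learned to error $\varepsilon$ from $\varepsilon^{-O(k)}$ censored samples, when $k$ and $M$ are constants. The bound for complete data has the same form, so the result suggests that little is lost to censoring.

However, one window cannot be equally informative about any number of components at any distance. To see its limits, we have to let $k$ and $M$ grow. This leads to our question: *how finely can a fixed window resolve the means, and how does the answer depend on where they are and how many there are?*

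We show that $n$ censored samples behave like a list of $N\asymp\log n/\log\log n$ moments of the means, taken with the weight $e^{-\mu^2/2}$. Moments of order slightly below $N$ are known very accurately, and those of order slightly above $N$ are invisible. The cutoff is sharp enough to determine the minimax risk with its constant.

## 2 Problem Definition

Let $\varphi$ be the standard normal density. For a finite signed measure $\nu$, write $f_\nu(x)=\int\varphi(x-\mu)\,d\nu(\mu)$. The weights and means are collected in the mixing distribution $G=\sum_iw_i\delta_{\mu_i}$. We draw $n$ independent values from $f_G$. Those in a set $S$ are observed, and the others are replaced by the symbol FAIL. Our assumptions are as follows.

- (A1) $S=[-R,R]$ for a known constant $R>0$.
- (A2) $G$ is supported on $[-M,M]$ for a known $M\ge1$.
- (A3) $G$ has at most $k$ atoms, where $k\ge 2$. The value $k=\infty$ allows any distribution.

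Both $k$ and $M$ may depend on $n$. The loss is the Wasserstein distance $W_1(G,G')=\int|F_G-F_{G'}|$, where $F_G$ is the distribution function. The minimax risk is
$$\mathcal R_n=\inf_{\widehat G}\sup_G\mathsf E\,W_1(\widehat G,G).$$
Put $L=\log n$, $\Lambda=L/\log L$ and $\bar M=\min\{M,\sqrt L\}$, and define
$$N=\frac{L}{2\log(L/\bar M)},\qquad \Xi=M^2+\min\{2k,\,M^2/2\}\log L .$$
We always have $\Lambda/2\le N\le\Lambda$. Moreover, $N\sim\Lambda/2$ for constant $M$, and $N\sim\Lambda$ when $M^2\ge\Lambda/2$.

**Theorem 1.** *Assume (A1)–(A3), fix $\eta\in(0,1)$, and let $n\to\infty$.*

*(i) If $\Xi\ge(1+\eta)L$, then $\mathcal R_n=(1-o(1))M$.*

*(ii) If $\Xi\le(1-\eta)L$, $2k\le(1-\eta)N$ and $k\to\infty$, then*
$$\mathcal R_n=\big(e^{M^2}/n\big)^{(1+o(1))/(4k)}.$$

*(iii) If $\Xi\le(1-\eta)L$ and $2k\ge(1+\eta)N$, then $M^2<2N$ for large $n$, and*
$$\mathcal R_n=(1+o(1))\frac{\pi}{2\omega_*},\qquad 
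\omega_*=\begin{cases}N/M+M/2&\text{if }M^2\le 2N/3,\\ \sqrt{4N-2M^2}&\text{if }M^2\ge 2N/3.\end{cases}$$

*The upper bounds are attained by algorithms that run in time polynomial in $n$.*

In phase (i), no estimator has an asymptotically smaller worst-case risk than the guess $\delta_0$. The formula in phase (iii) comes from a local law, which holds even for $M=\infty$. For an interval $I$, let
$$W_I(G,G')=\sup\Big\{\int\psi\,d(G-G'):\ \psi\text{ is 1-Lipschitz and vanishes outside }I\Big\}.$$
Let $\mathcal R_n(I)$ be the minimax risk for this loss, where estimates may be signed measures. Define the *resolution profile*
$$\omega(x)=\frac{N+b^2/2-x^2}{\sqrt{b^2-x^2}}\quad\text{for }|x|<b,\qquad b=\min\{M,\sqrt{2N}\}.$$

**Theorem 2.** *Assume (A1)–(A3) with $1\le M\le\infty$ and $2k\ge(1+\eta)N$, for a fixed $\eta\in(0,1)$. Let $I\subset[-(1-\eta)b,(1-\eta)b]$ be an interval, possibly depending on $n$, with $|I|N/b\to\infty$. Then*
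$$\mathcal R_n(I)=(1+o(1))\frac{\pi}{2\min_{x\in I}\omega(x)}.$$

For $M^2\ge2N$, the profile is the semicircle $\omega(x)=\sqrt{2N-x^2}$. For $M^2<2N$, its minimum is $\omega_*$. When $M^2\le2N/3$, the minimum is at $x=0$, so the hardest means to resolve lie at the center of the observed window. For larger $M$, they move out to $\pm\sqrt{3M^2/2-N}$.

**Corollary 3.** *(a) Fix $\varepsilon_0>0$ and let $M\to\infty$, with any $k=k(M)\ge2$. The smallest $n$ with $\mathcal R_n\le\varepsilon_0$ satisfies*
$$\log n=(1+o(1))\big(M^2+\min\{4k,M^2\}\log M\big).$$

*(b) For constant $M$ and $k=\infty$, we have $\mathcal R_n\sim\pi M/\Lambda$. The minimax risk with complete data is asymptotic to $\pi M/(2\Lambda)$.*

## 3 Related Work

The closest work is that of Tai and Aragam [17], whose model we use. For sufficiently small $\varepsilon$, their sample bound is $C_k\,\varepsilon^{-O(k\log(M+R+1/R))}$, with $C_k$ unspecified. They give no lower bound specific to censoring. Our moment estimator borrows their idea of making a test function biorthogonal to the first terms of an expansion of the density.

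A single truncated Gaussian can be learned efficiently in high dimension [5, 13]. Greenshtein and Ritov [10] study maximum likelihood for general mixtures under truncation and censoring. We know of no earlier minimax rate for a general Gaussian mixing distribution observed through a window.

With complete data and constant $M$, Wu and Yang [19] obtain the rate $n^{-1/(4k-2)}$ for constant $k$, and the order $\log\log n/\log n$ for large $k$. Corollary 3(b) supplies the constant in the latter rate. Our Lemma 10 adapts their interpolation argument for comparing moments. For unbounded means under a moment condition, the complete-data rate is $(\log n)^{-1/2}$ [7]. Nguyen et al. [14] give faster rates for separated features of an infinite mixture, also with complete data.

Polynomial approximation is a standard way to pass from moments to $W_1$ [11, 19], and best $L^1$ approximation was used for trigonometric moments in [3]. The duality between estimators and two-point lower bounds is developed in [15]. Noisy extrapolation of analytic functions is studied in [8] and, with weighted polynomials, in [1].

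The function $\omega/\pi$ is a known equilibrium density. It describes the eigenvalues of a Gaussian random matrix confined between two walls [6]. We use the associated potential theory [16], and Bernstein's device of rescaling polynomials into entire functions, which Ganzburg [9] developed for exponential weights.

## 4 Preliminaries

We write $\|\nu\|=|\nu|(\mathbb R)$, $\nu=\nu_+-\nu_-$ for the Jordan decomposition, and $\mathcal F\nu(t)=\int e^{it\mu}d\nu(\mu)$. Constants may depend on $R$, $\eta$ and a small auxiliary constant $\varepsilon$, but never on $G$. Inequalities are meant for large $n$. It suffices to prove our limits along subsequences, so we assume throughout that
$$b^2/(2N)\to\gamma\in[0,1].$$

The constant $\pi/2$ comes from the best band-limited approximation of a step function, which goes back to Favard, Akhiezer and Krein.

**Lemma 4** (see [18]). *For $T>0$, let $K_T(x)=TK_1(Tx)$ be the even integrable function whose Fourier transform is $\frac{\pi t}{2T}\cot\frac{\pi t}{2T}$ on $[-T,T]$ and zero elsewhere. Then $D_T(x)=\mathbf 1_{x\ge0}-\int_{-\infty}^xK_T$ satisfies $\|D_T\|_1=\pi/(2T)$.*

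For a bounded 1-Lipschitz function $\psi$, put $\psi_T=\psi*K_T$. Since $\psi-\psi_T=\psi'*D_T$ and $F_G-K_T*F_G=D_T*G$, we have
$$\|\psi-\psi_T\|_\infty\le\frac{\pi}{2T},\qquad\|F_G-K_T*F_G\|_1\le\frac\pi{2T}.\tag{1}$$

**Lemma 5** (Bernstein's inequality [2, §11.4]). *Let $H$ be entire of exponential type at most $T$, and real and bounded on $\mathbb R$. Then $H'^2+T^2H^2\le T^2\|H\|_\infty^2$ on $\mathbb R$.*

For $T=1$, this says that $\arcsin(H/\|H\|_\infty)$ is 1-Lipschitz. Hence
$$\|H(\cdot+d)-H\|_\infty\le2\sin(d/2)\,\|H\|_\infty\qquad\text{for }0<d<\pi.\tag{2}$$

We use two more standard facts.

- *Principle of descent* [16, Theorem I.6.8]. If probability measures $\sigma_m$ on a compact set converge weakly to $\sigma$, and $s_m\to s$, then $\limsup\int\log|s_m-t|\,d\sigma_m(t)\le\int\log|s-t|\,d\sigma(t)$.
- *Rearrangement* [4]. Replacing a function on a bounded interval by its nondecreasing rearrangement does not increase its $L^1$ distance to any nondecreasing function.

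## 5 Proof Overview

Define the *tilted moments* $\mathbf t_j(\nu)=\int\mu^je^{-\mu^2/2}d\nu(\mu)$. They appear in the expansion
$$\frac{f_\nu(x)}{\varphi(x)}=\int e^{\mu x-\mu^2/2}d\nu(\mu)=\sum_{j\ge0}\mathbf t_j(\nu)\frac{x^j}{j!}.\tag{3}$$
Call $\nu$ *$m$-null* if $\mathbf t_j(\nu)=0$ for all $j<m$. If such a measure is supported on $[-B,B]$, Taylor's theorem gives
$$\frac{|f_\nu(x)|}{\varphi(x)}\le\frac{(B|x|)^m}{m!}e^{B|x|}\int e^{-\mu^2/2}d|\nu|(\mu).\tag{4}$$
For $B=b$ and $|x|=R$, the first factor crosses the noise level $n^{-1/2}$ at $m\sim N$. We are left with three tasks:

- show that the data reveal $N$ tilted moments and no more;
- find the resolution that these moments provide at each location;
- account for small $k$ and for large $M$.

We state the lemmas here and prove them in the appendix.

### 5.1 Bounds for the Number of Moments

Let $\ell=\lceil2\Lambda\rceil$. For $j<\ell$, let $q_j$ be the polynomial of degree less than $\ell$ with $\int_Sq_j(x)x^i\,dx=\mathbf 1_{i=j}$ for all $i<\ell$. Define
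$$\widehat{\mathbf t}_j=\frac{j!}{n}\sum_{X_s\ne\mathrm{FAIL}}\frac{q_j(X_s)}{\varphi(X_s)}.\tag{5}$$
Let $\widehat G$ minimize
$$\max_{j<\ell}\ |\mathbf t_j(G')-\widehat{\mathbf t}_j|/j!\tag{6}$$
over probability measures $G'$ on the grid $n^{-1}\mathbb Z\cap[-M,M]\cap[-L,L]$. This is a linear program, and it does not use $k$.

**Lemma 6.** *With probability at least $1-1/n$, the measure $\nu=\widehat G-G$ satisfies*
$$|\mathbf t_j(\nu)|\le j!\,\delta_n\quad\text{for all }j<\ell,\qquad\text{where }\delta_n=e^{O(\Lambda)}n^{-1/2}.\tag{7}$$

Put $m_0=\lfloor(1-(\log L)^{-1/2})N\rfloor$, so that $m_0\sim N$. Since $(L/\bar M)^N=\sqrt n$,
$$\delta_n(L/\bar M)^{m_0}\le\exp\big(-\tfrac13N\sqrt{\log L}\big).\tag{8}$$
We have $j!\le L^j$ for $j<m_0$. So when $M\le\sqrt L$, (7) and (8) imply
$$\frac1N\log\max_{j<m_0}\frac{|\mathbf t_j(\nu)|}{M^j}\to-\infty.\tag{9}$$
Thus later steps can lose any factor $e^{O(N)}$ at no cost. This is why we obtain exact constants.

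All of our lower bounds use the next lemma.

**Lemma 7.** *(a) Let $\nu=\nu_n$ be supported on $[-M,M]$, with $\nu(\mathbb R)=0$ and $\|\nu\|=2$. Suppose that it consists of at most $k-1$ atoms of each sign, and that $\sup_S|f_\nu|/\varphi=o(n^{-1/2})$. For $W=W_1$ or $W=W_I$, the minimax risk is at least $(\frac12-o(1))W(\nu_+,\nu_-)$.*

*(b) A nonzero, finitely supported, $m$-null measure has at least $m/2$ atoms of each sign.*

### 5.2 Bounds for the Resolution

Near a point $x$, the tilted moments determine the frequencies of $G$ up to $\omega(x)$. To state this, let $\chi(u)=e^{-Nu^2/b^2}$.

**Lemma 8.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that $\nu=\widehat G-G$ has the following properties whenever (7) holds.*

*(a) If $\gamma<1$, then $|\mathcal F\nu(t)|\le e^{-cN}$ for $|t|\le(1-\varepsilon)\omega_*$.*

*(b) For any $M\le\infty$, if $|x|\le(1-\varepsilon)b$ and $|t|\le(1-\varepsilon)\omega(x)$, then*
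$$\Big|\int e^{it\mu}\chi(\mu-x)\,d\nu(\mu)\Big|\le e^{-cN}.$$

Conversely, consider a short row of atoms with alternating signs and spacing slightly below $\pi/\omega(x)$. A correction of small mass cancels its tilted moments.

**Lemma 9.** *Fix $\eta\in(0,1)$ and $\varepsilon\in(0,1/3)$. Let $m$ be large, $0<B\le\sqrt{2m}$ and $|x_0|\le(1-\eta)B$, and put*
$$\omega_0=\frac{m+B^2/2-x_0^2}{\sqrt{B^2-x_0^2}}.$$
*There is an $m$-null measure $\nu$ on $[-B,B]$ with at most $m+O(1)$ atoms, $\nu(\mathbb R)=0$ and $\|\nu\|=2$. There is also a 1-Lipschitz function $\psi$, supported within $O(B/m)$ of $x_0$, such that*
$$\int\psi\,d\nu\ge(1-3\varepsilon)\pi/\omega_0 .$$

### 5.3 Bounds for Few Components and for Distant Means

When $G$ has few atoms, we can interpolate at those atoms instead of approximating on all of $[-M,M]$. This works under the condition
$$M^2+2k\log L\le(1-\eta/2)L.\tag{10}$$

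**Lemma 10.** *Assume (10) and fix $\varepsilon\in(0,\eta/2)$. Define $T$ by $T^{4k}=n^{1-\varepsilon}e^{-M^2}$. Then $T\ge\sqrt L$ and $\mathsf E\,W_1(\widehat G,G)\le4/T$.*

**Lemma 11.** *Assume (10), $2k\le(1-\eta)N$ and $k\to\infty$. Fix $\varepsilon>0$, and define $\Delta$ by $\Delta^{4k}=e^{M^2}n^{-1-\varepsilon}$. Then $\mathcal R_n\ge\Delta/3$.*

For larger $M$, components of vanishing total weight can hide whether almost all of the mass is at $M$ or at $-M$.

**Lemma 12.** *If $\Xi\ge(1+\eta)L$, then $\mathcal R_n\ge(1-o(1))M$.*

### 5.4 Full Algorithm and Main Theorems

> **Algorithm 1.** Resolving a mixture from censored data
>
> **Input:** $n$ censored samples, the parameters $R$ and $M$, and a cutoff $T$.
>
> 1. Compute the estimates (5).
> 2. Solve the linear program (6) to obtain $\widehat G$.
> 3. Form the signed measure $K_T*\widehat G$.
> 4. In phase (iii), take the nondecreasing rearrangement of $K_T*F_{\widehat G}$ on $[-M,M]$ and clip it to $[0,1]$. Let $\widetilde G$ be the corresponding distribution on $[-M,M]$.
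>
> **Output:** $\widehat G$ in phase (ii), $\widetilde G$ in phase (iii), and $K_T*\widehat G$ for the local loss.

The linear program has $O(n\log n)$ variables. Step 4 amounts to sorting values on a grid of mesh $1/n$, which adds an error of $n^{-1+o(1)}$. Hence the running time is polynomial in $n$.

**Proof of Theorem 2.** We begin with the lower bound. Fix a small $\varepsilon<\eta$, and let $m=\lceil(1+\varepsilon)N\rceil$. Choose $x_0\in I$ within $o(b)$ of a minimizer of $\omega$ on $I$, such that its distance to the endpoints of $I$, divided by $b/N$, tends to infinity.

Apply Lemma 9 with $B=b$. Then $\psi$ vanishes outside $I$, and $\omega_0\le(1+O(\varepsilon))\min_I\omega$. By Lemma 7(b), $\nu$ has at most $m/2+O(1)\le k-1$ atoms of each sign. Since $b\le\bar M$, inequality (4) gives
$$\sup_S\frac{|f_\nu|}{\varphi}\le2e^{Rb}\Big(\frac{eRb}{m}\Big)^m\le(L/\bar M)^{-m}e^{O(\Lambda\log\log L)}\le n^{-(1+\varepsilon)/2+o(1)}.$$
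Lemma 7(a) now gives $\mathcal R_n(I)\ge(1-O(\varepsilon))\pi/(2\min_I\omega)$.

For the upper bound, take $\varepsilon<\eta/2$ and let $I'$ be the $\varepsilon b$-neighborhood of $I$. Set $T=(1-\varepsilon)\min_{I'}\omega$. Then $T=(1-O(\varepsilon))\min_I\omega$ and $T\asymp N/b$. The failure of (7) adds $O(b/n)$ to the risk, so assume (7) and put $\nu=\widehat G-G$. For each $\psi$ in the definition of $W_I$,
$$\int\psi\,d(K_T*\widehat G-G)=\int(\psi_T-\psi)\,dG+\int\psi_T\,d\nu .$$
By (1), the first term is at most $\pi/(2T)$. We split the second using the cutoff
$$\Theta(\mu)=\int_{I'}\chi(\mu-x)\,dx\Big/\int_{\mathbb R}\chi .$$

By Lemma 8(b), $|\mathcal F(\Theta\nu)|\le2\sqrt Ne^{-cN}$ on $[-T,T]$. The Fourier transform of $\psi_T$ is supported there and is bounded by $\|\psi\|_1\le b^2$. Hence $\int\psi_T\Theta\,d\nu$ is exponentially small in $N$.

Within distance $\varepsilon b/2$ of $I$, we have $1-\Theta\le2e^{-\varepsilon^2N/4}$ and $|\psi_T|=O(b)$. At all other points,
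$$|\psi_T|=|\psi'*D_T|\le\int_{|u|\ge\varepsilon b/2}|D_T(u)|\,du=o(1/T),$$
because $Tb\to\infty$. Thus $\int\psi_T\,d\nu=o(1/T)$ uniformly in $\psi$. Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Theorem 1.** Part (i) follows from Lemma 12 and $W_1(\delta_0,G)\le M$.

Now suppose $\Xi\le(1-\eta)L$. If $4k\le M^2$, then (10) holds. If $4k>M^2$, then $M^2\le2(1-\eta)\Lambda$. Since either $M^2\le\Lambda/2\le N$ or $N\sim\Lambda$, this gives
$$M^2\le(2-\eta)N.\tag{11}$$

In part (ii), condition (10) also holds when $4k>M^2$, because then $M^2=o(L)$ and $2k\log L\le(1-\eta)L$. So Lemmas 10 and 11 apply. As $L-M^2\ge\eta L$, both bounds have the form $(e^{M^2}/n)^{(1+O(\varepsilon))/(4k)}$. Letting $\varepsilon\to0$ proves (ii).

In part (iii), the case $4k\le M^2$ cannot occur. It would give $M^2\ge\Lambda$, hence $N\sim\Lambda$ and $\Xi\ge2k\log L>L$. So (11) holds, $b=M$ and $\gamma<1$. The minimizers of $\omega$ then satisfy $|x|\le(1-\eta')M$ for a constant $\eta'>0$. The lower bound follows from Theorem 2 and $W_I\le W_1$.

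For the upper bound, let $T=(1-\varepsilon)\omega_*$ and assume (7), whose failure costs $O(M/n)$. By rearrangement and (1),
$$W_1(\widetilde G,G)\le\int_{-M}^M|K_T*F_{\widehat G}-F_G|\le\frac\pi{2T}+2M\|K_T*F_\nu\|_\infty .$$
The Fourier transform of $F_\nu$ has modulus $|\mathcal F\nu(t)|/|t|$. Also $|\mathcal F\nu(t)|\le2M|t|$, since $\nu(\mathbb R)=0$. Taking the geometric mean of this bound and Lemma 8(a), we get
$$\|K_T*F_\nu\|_\infty\le\frac1{2\pi}\int_{-T}^T\sqrt{2M/|t|}\;e^{-cN/2}\,dt .$$
This is exponentially small in $N$. Letting $\varepsilon\to0$ proves (iii). ∎

## 6 Conclusion and Discussion

We have determined the accuracy with which a fixed window locates the components of a Gaussian mixture, as their number and range grow. The window supplies $N$ tilted moments. Once there are more than about $N/2$ components, these moments give the error $\pi/(2\omega(x))$ near $x$, and no estimator does better.

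Several refinements remain open. In phase (ii), we identify only the leading term of the logarithm of the risk. We also do not describe the boundaries between the phases. Our limits are approached slowly, so the length of the window, which disappears from the leading terms, will still matter at practical sample sizes. Finally, an unknown variance would make the weight $e^{-\mu^2/2}$ itself unknown, and we do not know how this changes the profile.

## References

[1] D. Batenkov, L. Demanet and H. N. Mhaskar. Stable soft extrapolation of entire functions. arXiv:1806.09749, 2018.

[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] P. Catala, M. Hockmann, S. Kunis and M. Wageringel. Approximation and interpolation of singular measures by trigonometric polynomials. *Constructive Approximation*, 2024.

[4] V. Chernozhukov, I. Fernández-Val and A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 2009.

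[5] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

[6] D. S. Dean and S. N. Majumdar. Extreme value statistics of eigenvalues of Gaussian random matrices. *Physical Review E*, 2008.

[7] J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis*, 2013.

[8] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. arXiv:1605.09601, 2016.

[9] M. I. Ganzburg. Limit theorems of polynomial approximation with exponential weights. *Memoirs of the AMS*, 2008.

[10] E. Greenshtein and Y. Ritov. Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516, 2026.

[11] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.

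[12] G. Lee and C. Scott. EM algorithms for multivariate Gaussian mixture models with truncated and censored data. *Computational Statistics & Data Analysis*, 2012.

[13] H. Liu, D. N. Sridharan, D. Steurer and M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.

[14] T. Nguyen, D. Le, N. Bariletto and N. Ho. Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478, 2026.

[15] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[16] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[17] W. M. Tai and B. Aragam. Learning mixtures of Gaussians with censored data. *ICML*, 2023. arXiv:2305.04127.

[18] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the AMS*, 1985.

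[19] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

## Appendix A. Proofs

**Proof of Lemma 6.** Let $p_i$ be the orthonormal Legendre polynomials on $S$, and let $p_{i,j}$ be the coefficient of $x^j$ in $p_i$. Then $q_j=\sum_{i<\ell}p_{i,j}p_i$. These coefficients are at most $e^{O(\ell)}$ in absolute value, so $\sup_S|q_j/\varphi|\le e^{O(\Lambda)}$.

We have $|\mathbf t_i(G)|\le i^{i/2}$. By (3), the bias of $\widehat{\mathbf t}_j/j!$ is therefore at most
$$e^{O(\Lambda)}\sum_{i\ge\ell}\frac{i^{i/2}R^i}{i!}\le e^{O(\Lambda)}\ell^{-\ell/2}=n^{-1+o(1)}.$$
By Hoeffding's inequality and a union bound, the objective (6) at $G$ is at most $e^{O(\Lambda)}n^{-1/2}$ with probability at least $1-1/n$.

The functions $\mu^je^{-\mu^2/2}/j!$ are uniformly Lipschitz, and are at most $1/n$ in absolute value for $|\mu|\ge L-1$. So moving the mass of $G$ to the nearest grid points changes (6) by $O(1/n)$. The optimality of $\widehat G$ and the triangle inequality give (7). ∎

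**Proof of Lemma 7.** (a) Let $\beta=\sup_S|f_\nu|/\varphi$, and choose $p\to0$ with $n\beta^2/p\to0$. The distributions $G_\pm=(1-p)\nu_\pm+p\delta_0$ satisfy (A2) and (A3).

On $S$, their densities are at least $p\varphi$ and differ by at most $\beta\varphi$. Their FAIL probabilities are at least $p\int_{S^c}\varphi$ and differ by at most $\beta$. Hence the $\chi^2$-divergence between the two censored laws is $O(\beta^2/p)=o(1/n)$. The total variation distance between the $n$-sample laws thus tends to zero. Le Cam's two-point bound gives risk at least $(\frac12-o(1))W(G_+,G_-)$, and $W(G_+,G_-)=(1-p)W(\nu_+,\nu_-)$.

(b) Suppose there are fewer than $m/2$ negative atoms $z_i$. The polynomial $\prod_i(\mu-z_i)^2$ has degree less than $m$, so its integral against $e^{-\mu^2/2}d\nu$ vanishes. Hence there are no positive atoms, and $\mathbf t_0(\nu)=0$ forces $\nu=0$. The other sign is symmetric. ∎

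**Proof of Lemma 8.** *Case 1: $M\le\sqrt{2N}$.* Here $b=M$ and (9) holds. We use the variable $s=\mu/M$ and the weight $w(s)=e^{-M^2s^2/2}$.

Let $\sigma$ be the law of $\cos\vartheta$, where $\vartheta$ has density $(1-\gamma\cos2\vartheta)/\pi$ on $[0,\pi]$. For $\tau\ge0$, write $\xi=\cos(\theta+i\tau)$ and $u=e^{i\theta-\tau}$. We have
$$\xi-\cos\vartheta=\frac{(1-ue^{i\vartheta})(1-ue^{-i\vartheta})}{2u}.$$
Expanding the logarithms gives $\int\log|\xi-s|\,d\sigma(s)=\tau-\log2+\frac\gamma2\operatorname{Re}u^2$. Consequently,
$$\int\log|\xi-s|\,d\sigma(s)-\gamma\operatorname{Re}\xi^2=g(\theta,\tau)-\log2-\frac\gamma2,\qquad g(\theta,\tau)=\tau-\frac\gamma2\cos2\theta\sinh2\tau .$$

Let $P$ be the monic polynomial of degree $m_0$ whose zeros are the $j/m_0$-quantiles of $\sigma$, for $j=1,\dots,m_0$. Fix $\tau>0$, and let $E$ be the ellipse traced by $\xi$. The zero distribution of $P$ converges weakly to $\sigma$, so its potential converges uniformly on $E$. On $[-1,1]$ we use the principle of descent and $g(\theta,0)=0$. Together these give
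$$\max_{s\in[-1,1]}|P(s)w(s)|\le e^{-Ng(\theta,\tau)+o(N)}\,|P(\xi)w(\xi)|\qquad\text{for }\xi\in E.\tag{12}$$

For an entire function $h$, define
$$Q(s)=\frac1{2\pi i}\oint_E\frac{P(\xi)-P(s)}{\xi-s}\,\frac{h(\xi)}{P(\xi)w(\xi)}\,d\xi .$$
This polynomial has degree less than $m_0$, and its coefficients are bounded by $e^{O(N)}\max_E|h|$. By Cauchy's formula,
$$h(s)-w(s)Q(s)=\frac1{2\pi i}\oint_E\frac{P(s)w(s)}{P(\xi)w(\xi)}\,\frac{h(\xi)}{\xi-s}\,d\xi .$$
Integrate this identity against $\nu$. By (9), the contribution of $wQ$ is at most $e^{-CN}\max_E|h|$ for every constant $C$. So (12) yields
$$\Big|\int h(\mu/M)\,d\nu(\mu)\Big|\le e^{o(N)}\max_\theta|h(\xi)|\,e^{-Ng(\theta,\tau)},\tag{13}$$
uniformly in $h$.

Put $y=|t|M/N$, which is bounded in both parts of the lemma. We have $|\operatorname{Im}\xi|=|\sin\theta|\sinh\tau$ and
$$\frac MN\,|\sin\theta|\,\omega(M\cos\theta)=1-\gamma\cos2\theta+o(1).\tag{14}$$

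For (a), take $h(s)=e^{itMs}$. The logarithm of the right side of (13), divided by $N$, is at most
$$\max_\theta\ \tau\big(y|\sin\theta|-1+\gamma\cos2\theta\big)+O(\tau^2)+o(1).$$
By (14), the bracket is at most $-\varepsilon(1-\gamma)+o(1)$. A small fixed $\tau$ proves (a).

For (b), let $s_0=x/M$ and take $h(s)=e^{itMs-N(s-s_0)^2}$. The corresponding bound is
$$\max_\theta\Big[\tau\big(y|\sin\theta|-1+\gamma\cos2\theta\big)-(\cos\theta-s_0)^2\Big]+O(\tau^2)+o(1).$$
At $\cos\theta=s_0$, the coefficient of $\tau$ is at most $-\varepsilon(1-s_0^2)+o(1)\le-\varepsilon^2+o(1)$. So there is a constant $\kappa>0$ such that this coefficient is at most $-\varepsilon^2/2$ whenever $|\cos\theta-s_0|\le\kappa$. For all other $\theta$, the square bracket is at most $O(\tau)-\kappa^2$. Again a small fixed $\tau$ proves the claim.

*Case 2: $M>\sqrt{2N}$.* Now $b^2=2N$, and only (b) is needed. Define
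$$A(z)=e^{-z^2/4}\int e^{\mu z-\mu^2/2}d\nu(\mu)=\sum_jA_jz^j .$$
For $z=x+it$, the quantity in (b) equals $|A(z)|e^{-|z|^2/4}$. It is at most $2$ for every $z$. Cauchy's estimate on $|z|=b$ therefore gives $|A_j|b^j\le2e^{N/2}$.

For the low coefficients, we use (3), (7), (8) and $b\le L/\bar M$ to get
$$\sum_{j<m_0}|A_j|b^j\le e^{b^2/4}\sum_{j<m_0}\delta_nb^j\le e^{-N}.$$
The assumptions on $x$ and $t$ give $|z|=rb$ with $r\le\sqrt{1-\varepsilon^2}$. Hence
$$|A(z)|e^{-|z|^2/4}\le e^{-N}+\frac{2}{1-r}\,r^{m_0}e^{N(1-r^2)/2}.$$
This is exponentially small, because $m_0\sim N$ and $re^{(1-r^2)/2}$ increases strictly to $1$ on $[0,1]$. ∎

The next lemma constructs the corrections used in Lemmas 9 and 12. Let $\mathcal H$ be the space of functions $H(\mu)=p(\mu)e^{-\mu^2/2}$, where $p$ is a real polynomial of degree less than $m$. Equip it with the norm $\|H\|=\max_{[-B,B]}|H|$.

**Lemma 13.** *(a) For $H\in\mathcal H$ and $\tau\ge0$,*
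$$|H(B\cos(\theta+i\tau))|\le\|H\|\exp\Big(m\tau-\frac{B^2}4\cos2\theta\sinh2\tau\Big).$$

*(b) Suppose a finite signed measure $\lambda$ satisfies $|\int H\,d\lambda|\le\beta\|H\|$ on $\mathcal H$. Then there is a signed measure $\rho$ on $[-B,B]$ such that $\|\rho\|\le\beta$ and $\lambda-\rho$ is $m$-null.*

*(c) Any finite signed measure on $[-B,B]$ can be replaced by one with at most $m+2$ atoms, the same total mass, the same first $m$ tilted moments, and no larger norm.*

*Proof.* (a) The function $u^m\,p\big(\frac B2(u+u^{-1})\big)\,e^{-B^2(1+u^2)/4}$ is analytic in the unit disc. At $u=e^{i\theta}$, its modulus is $|H(B\cos\theta)|$. By the maximum principle, for $0<|u|\le1$,
$$\big|H\big(\tfrac B2(u+u^{-1})\big)\big|\le\|H\|\,|u|^{-m}\exp\big(\tfrac{B^2}8\operatorname{Re}(u^2-u^{-2})\big).$$
Now take $u=e^{i\theta-\tau}$.

(b) Extend the functional to $C[-B,B]$ by the Hahn–Banach theorem, and represent the extension by a measure.

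(c) Apply Carathéodory's theorem in $\mathbb R^{m+1}$ to the compact set of vectors $\pm(1,e^{-\mu^2/2},\dots,\mu^{m-1}e^{-\mu^2/2})$ with $|\mu|\le B$. ∎

**Proof of Lemma 9.** Write $x_0=B\cos\theta_0$ with $0<\theta_0<\pi$. Then
$$B\omega_0\sin\theta_0=m-\tfrac{B^2}2\cos2\theta_0\asymp m .$$
For bounded complex $z$, write $x_0+z/\omega_0=B\cos(\theta+i\tau)$ with $\tau\ge0$. We have $\cos\theta=\cos\theta_0+O(1/m)$ and $\tau=(1+o(1))|\operatorname{Im}z|/(B\omega_0\sin\theta_0)$. By Lemma 13(a), every $H\in\mathcal H$ with $\|H\|\le1$ satisfies
$$|H(x_0+z/\omega_0)|\le e^{|\operatorname{Im}z|+o(1)}.\tag{15}$$
The error is uniform in $H$, $B$ and $x_0$, and locally uniform in $z$.

Let $d=(1-\varepsilon)\pi$ and $\Delta=d/\omega_0$. Fix an integer $r\ge1$ with $\sin^r(d/2)<\varepsilon$. Define
$$\lambda_1=2^{-r}\sum_{j=0}^r(-1)^j\binom rj\delta_{x_0+j\Delta},$$
and let $\lambda_2$ be its translate by $(r+1)\Delta$. Both have mass zero and norm one. Their supports are disjoint and lie in $[-B,B]$ for large $m$.

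We claim that $|\int H\,d\lambda_i|\le\varepsilon\|H\|$ on $\mathcal H$ for large $m$. Otherwise, take a sequence of counterexamples of norm one. By (15) and Montel's theorem, a subsequence of the rescaled functions converges locally uniformly to an entire function bounded by $e^{|\operatorname{Im}z|}$. Applying (2) to this limit $r$ times shows that the integrals have a limit of modulus at most $\sin^r(d/2)<\varepsilon$. This is a contradiction.

Lemma 13(b) now gives $\rho_1,\rho_2$ of norm at most $\varepsilon$ such that each $\lambda_i-\rho_i$ is $m$-null. Choose $c_1,c_2$ with $|c_1|+|c_2|=1$ so that $\rho=c_1\rho_1+c_2\rho_2$ has mass zero. Reduce $\rho$ to at most $m+2$ atoms by Lemma 13(c). The measure
$$\nu_0=c_1\lambda_1+c_2\lambda_2-\rho$$
is $m$-null, has mass zero and at most $m+2r+4$ atoms, and satisfies $0<\|\nu_0\|\le1+\varepsilon$.

Let $\psi$ take the values $\pm\Delta/2$ at the atoms of $\lambda_1$ and $\lambda_2$, with the signs of $c_1\lambda_1+c_2\lambda_2$. Interpolate linearly, and return to zero with unit slope at both ends. Then $\psi$ is 1-Lipschitz, $|\psi|\le\Delta/2$, and $\int\psi\,d\nu_0\ge(1-\varepsilon)\Delta/2$. The measure $\nu=2\nu_0/\|\nu_0\|$ has the required properties, since $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$. ∎

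**Proof of Lemma 10.** Condition (10) gives $T^{4k}\ge L^{2k}$, $M\le\sqrt L$ and $2k\le\Lambda$. The failure of (7) costs at most $2M/n=o(1/T)$, so assume (7) and put $\nu=\widehat G-G$. By Kantorovich duality, it suffices to bound $\int\psi\,d\nu$ for 1-Lipschitz $\psi$ with $|\psi|\le M$. By (1), replacing $\psi$ with $\psi_T$ costs at most $\pi/T$.

Let $h(\mu)=\psi_T(\mu)e^{\mu^2/2}$. We have $\|\psi_T\|_\infty=O(M)$, and Lemma 5 applied to $\psi'*K_T$ gives $\|\psi_T^{(i)}\|_\infty=O(T^{i-1})$ uniformly in $i\ge1$. The $i$-th derivative of $e^{\mu^2/2}$ is $e^{\mu^2/2}\,\mathsf E(\mu+Z)^i$, where $Z$ is standard normal. For $i\le2k$ and $|\mu|\le M$, its modulus is at most $e^{M^2/2}(2\sqrt L)^i$. By Leibniz's rule,
$$J:=\max_{j\le2k}\max_{[-M,M]}|h^{(j)}|=O\big(L\,9^ke^{M^2/2}T^{2k-1}\big).$$

List each atom of $G$ twice as $z_1,\dots,z_{2k}$, adding atoms of weight zero if needed. Put $P_j(\mu)=\prod_{i\le j}(\mu-z_i)$. Newton's formula reads
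$$h(\mu)=\sum_{j<2k}h[z_1,\dots,z_{j+1}]P_j(\mu)+h[z_1,\dots,z_{2k},\mu]P_{2k}(\mu).$$
Each divided difference of order $j$ has modulus at most $J/j!$. By (7), for $j\le2k$,
$$\Big|\int P_je^{-\mu^2/2}d\nu\Big|\le\sum_{i\le j}\binom jiM^{j-i}\,i!\,\delta_n\le j!\,e^M\delta_n .$$
The measure $P_{2k}e^{-\mu^2/2}d\nu$ is nonnegative, because $P_{2k}\ge0$ vanishes on the support of $G$. So this bound also controls the last term of Newton's formula. Altogether,
$$\Big|\int\psi_T\,d\nu\Big|\le(2k+1)Je^M\delta_n\le n^{-1/2+o(1)}e^{M^2/2}T^{2k-1}=\frac{n^{-\varepsilon/2+o(1)}}T .$$
The risk is therefore at most $(\pi+o(1))/T$. ∎

**Proof of Lemma 11.** We first check that $\Delta=O(M/L)$. If $M^2\le\eta L$, then
$$\log(1/\Delta)\ge\frac{(1-\eta)L}{4k}\ge\frac L{2N}=\log(L/M).$$
If $M^2>\eta L$, then (10) gives $\Delta\le L^{-1/2}=O(M/L)$. In particular, $\Delta\to0$ and $k\Delta=o(M)$.

Let $m=2k-6$ and $z_j=M-j\Delta$. Define
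$$\nu=\sum_{j=0}^{m+1}a_je^{z_j^2/2}\delta_{z_j},\qquad\text{where}\quad\sum_ja_jv^j=(c_1+c_2v)(1-v)^m .$$
Choose $c_1,c_2$ so that $\nu(\mathbb R)=0$ and $\|\nu\|=2$. Since $|c_1|=|a_0|$ and $|c_2|=|a_{m+1}|$, both are at most $e^{-M^2/2+o(L)}$. By (3),
$$\frac{f_\nu(x)}{\varphi(x)}=e^{Mx}(c_1+c_2e^{-\Delta x})(1-e^{-\Delta x})^m .$$
Thus $\nu$ is $m$-null. By Lemma 7(b), it has at most $m/2+2=k-1$ atoms of each sign. Since $m\sim2k=o(L)$,
$$\sup_S|f_\nu|/\varphi\le e^{-M^2/2+o(L)}\Delta^m=n^{-(1+\varepsilon)/2+o(1)}.$$
The supports of $\nu_+$ and $\nu_-$ are at least $\Delta$ apart, so $W_1(\nu_+,\nu_-)\ge\Delta$. Lemma 7(a) finishes the proof. ∎

**Proof of Lemma 12.** Let $\lambda=\delta_M-\delta_{-M}$. If $M^2\ge(1+\eta/2)L$, then $\sup_S|f_\lambda|/\varphi\le e^{RM-M^2/2}=o(n^{-1/2})$, and Lemma 7(a) applies directly.

Otherwise, $\min\{2k,M^2/2\}\ge\eta\Lambda/2$. Fix $\varepsilon>0$ with $(1-\varepsilon)(1+\eta)>1$, and set
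$$m=\big\lfloor\min\{2k-10,\ (1-\varepsilon)M^2/2,\ 2\Lambda\}\big\rfloor,\qquad B=\sqrt{2m}.$$
Then $m\asymp\Lambda$ and
$$M^2+m\log L\ge(1-\varepsilon)(1+\eta)L-o(L).\tag{16}$$

Write $M=B\cosh\tau$. Here $\tau$ is bounded away from zero, and $\tau=O(\log\log L)$. By Lemma 13(a), $|\int H\,d\lambda|\le\beta\|H\|$ on $\mathcal H$, where
$$\beta=2\exp\big(m\tau-\tfrac m2\sinh2\tau\big)=o(1).$$
Since $\frac m2\sinh2\tau\ge m\sinh^2\tau=M^2/2-m$, we also have $\beta\le e^{-M^2/2+o(L)}$.

Take $\rho$ from Lemma 13(b). As $\lambda$ is odd, we may replace $\rho$ with its odd part, which has mass zero. Then reduce it to at most $m+2$ atoms by Lemma 13(c). The measure $\nu=\lambda-\rho$ is $m$-null, has mass zero, and has norm $2+o(1)$. By Lemma 7(b), it has at most $m/2+4\le k-1$ atoms of each sign. By (4) and (16),
$$\sup_S\frac{|f_\nu|}\varphi\le\Big(\frac{eRM}m\Big)^me^{RM}\big(2e^{-M^2/2}+\beta\big)\le\exp\Big(-\frac{M^2+m\log L}2+o(L)\Big)=o(n^{-1/2}).$$
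Finally, $\int\mu\,d\nu\ge(2-o(1))M$. Rescale $\nu$ to have norm two and apply Lemma 7(a). ∎

**Proof of Corollary 3.** (a) Let $A=M^2+\min\{4k,M^2\}\log M$, and take $n$ with $L\sim(1\pm\varepsilon)A$. Then $\log L\sim2\log M$, so $\Xi\sim A$. With the minus sign, Lemma 12 gives $\mathcal R_n\to\infty$.

With the plus sign, the proof of Theorem 1 shows that (10) or (11) holds for some $\eta>0$. Under (10), Lemma 10 gives $\mathcal R_n\to0$. Under (11), the upper bound proved for phase (iii) applies, since it does not use $k$. It gives $\mathcal R_n=O(N^{-1/2})$. The claim follows because $\mathcal R_n$ is nonincreasing in $n$.

(b) The censored risk follows from Theorem 1(iii) and $N\sim\Lambda/2$.

For complete data, let $\mathbf m_j=\int\mu^jdG$. The sample mean of the $j$-th Hermite polynomial is unbiased for $\mathbf m_j$, with variance at most $(O(M+\sqrt j))^{2j}/n$ [19, Lemma 5]. For $j\le(1-2\varepsilon)\Lambda$, substitute these estimates into
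$$\mathbf t_j(G)=\sum_{i\ge0}\frac{(-1/2)^i}{i!}\mathbf m_{j+2i},$$
keeping only the terms with $i\le\varepsilon\Lambda/2$. The bias and the standard deviation are both at most $n^{-\varepsilon/2+o(1)}$.

Fit a distribution on $[-M,M]$ to these estimates in the maximum norm. By Chebyshev's inequality, (9) holds with $N$ and $m_0$ replaced by $\lfloor(1-2\varepsilon)\Lambda\rfloor$, except with probability at most $n^{-c}$ for some $c>0$. Lemma 8(a) and the upper bound in phase (iii) use the data only through (9). They give risk at most $(1+O(\varepsilon))\pi M/(2\Lambda)$.

Conversely, apply Lemma 9 with $m=\lceil(1+\varepsilon)\Lambda\rceil$, $B=M$ and $x_0=0$. By (4),
$$\int_{\mathbb R}\frac{f_\nu^2}\varphi\le e^{O(m)}m^{-m}=n^{-1-\varepsilon+o(1)}.$$
Take $G_\pm$ as in the proof of Lemma 7(a), with $p=1/L$. Their uncensored laws have $\chi^2$-divergence $o(1/n)$. The two-point bound gives risk at least $(1-O(\varepsilon))\pi M/(2\Lambda)$. Letting $\varepsilon\to0$ completes the proof. ∎
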